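# Pricing Multiple Exercise American Calls and Puts by Truncating Cumulative Exercise

Claude

*Autonomous unpublished manuscript*

**Abstract** Giandomenico and Pınar study the lower hedging price of an American call or put with $h$ exercise rights on a traded stock without dividends, in a finite arbitrage-free tree with zero interest rate. Their main result states that exercise in the last $h$ periods is optimal and that the linear programming relaxation of the pricing problem has an optimal solution with binary exercise variables. We prove both statements at once, for every $h$, by taking the minimum of two running sums. The argument also covers calls under a positive interest rate. For puts under a positive interest rate, an eight-node example shows that the relaxation need not be exact, contrary to a conjecture of the same authors.

**Keywords** American options • Multiple exercise rights • Swing options • Lower hedging price • Linear programming relaxation

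## 1 Introduction

Early exercise of an American call on a stock without dividends gains nothing when the interest rate is non-negative, and the same holds for a put at zero interest. The result goes back to Merton [8]. In the arbitrage argument given by Cox and Rubinstein [4], the holder replaces an early exercise by a position in stock and cash, and closes that position at maturity.

Several authors have studied fractional or repeated exercise. Pennanen and King [9] and Camcı and Pınar [3] treat the buyer's problem for one exercise right in an incomplete tree market, where the linear programming relaxation is exact. Bardou et al. [1] prove a bang-bang property for swing options valued under a single measure. Bender and Dokuchaev [2, Corollary 2.4], working under a single measure in continuous time, use a backward stochastic partial differential equation to show that a non-negative submartingale should be exercised as late as possible.

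The result considered here is Proposition 1 of Giandomenico and Pınar [5]. Their argument, which they credit to an anonymous reviewer, is the simplest earlier one we know. It pairs each exercise date with one of the final dates and applies the trade of [4] to each pair, with one table of cash flows for calls and another for puts. It is written for $h=2$ and for a policy that uses both rights. Completing it requires an adapted pairing for any $h$ and any number of rights actually used. The assertion about the relaxation also requires a comparison with *fractional* policies, which is not carried out in [5].

In the present paper we keep the trade of [4, 5] and dispense with the pairing. We record only the amount exercised so far, and truncate it at the amount that the late policy would have exercised so far. This gives one formula for the new hedge, valid for calls and puts, for every $h$, and for binary, fractional and partly unused rights alike. The proof needs no stopping times, induction, strong duality or rounding. Its only outside ingredient is that a feasible linear program with bounded objective attains its optimum.

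Sections 2 and 3 describe the market and the two optimization problems. Section 4 contains the proof, followed by a discussion of non-zero interest rates on which the proof does not depend. Section 5 concludes.

## 2 The Scenario Tree and the Options

We use the model of [5]. The market evolves on a finite non-recombinant tree with node set $\mathcal N$ and root $0$. Node $n$ belongs to period $t(n)\in\{0,\dots,T\}$, and the leaves are the nodes $\mathcal N_T$ of period $T$. We write $\pi(n)$ for the parent of $n$, $\mathcal C(n)$ for its children, and $\mathcal A(n)$ for the path from $0$ to $n$, both ends included. An adapted process is simply a function $z$ of the node. Its increments are

$$\Delta z_n=z_n-z_{\pi(n)},\qquad\text{with the convention } z_{\pi(0)}=0 .$$

A riskless asset and a stock without dividends are traded at prices $S_n=(S^0_n,S^1_n)$. Except in Sect. 4.1 the interest rate is zero, so $S^0_n=1$. The market is assumed free of arbitrage, in the usual form that it admits a martingale measure with positive weights. A martingale measure is given by node weights $q_n\ge 0$ such that

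$$q_0=1,\qquad q_nS_n=\sum_{m\in\mathcal C(n)}q_mS_m\quad(n\notin\mathcal N_T).$$

The option has strike $K\ge0$ and may be exercised at up to $h$ different dates, where $h\ge1$ is an integer. An exercise at node $n$ pays

$$F_n=\max\{S_n\cdot a,\,0\},\qquad a=\begin{cases}(-K,\,1)&\text{for a call},\\ (K,\,-1)&\text{for a put}.\end{cases}$$

Thus an exercise in the money pays the current value of one fixed portfolio $a$.

## 3 The Formulation

The buyer pays $V$ at the root. At node $n$ she exercises the amount $e_n$ and then holds the portfolio $\theta_n\in\mathbb R^2$. The relaxed buyer's problem, called AP2 in [5], is

$$
\begin{array}{rll}
\max & V\\[2pt]
\text{s.t.} & S_n\cdot\Delta\theta_n+V\,\mathbf 1_{\{n=0\}}=F_ne_n, & n\in\mathcal N,\\[2pt]
& S_n\cdot\theta_n\ge0, & n\in\mathcal N_T,\\[2pt]
& \sum_{m\in\mathcal A(n)}e_m\le h, & n\in\mathcal N_T,\\[2pt]
& 0\le e_n\le1, & n\in\mathcal N.
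\end{array}
$$

Problem AP1 requires in addition that every $e_n$ be $0$ or $1$. Its optimal value is the lower hedging price.

Problem AP2 has an optimal solution, for a standard reason (cf. King [6]). Setting all variables to zero is feasible. For any feasible point and any martingale measure, the sum $\sum_n q_nS_n\cdot\Delta\theta_n$ telescopes to $\sum_{n\in\mathcal N_T}q_nS_n\cdot\theta_n\ge0$. The balance equations therefore give

$$V\le\sum_{n\in\mathcal N}q_nF_ne_n, \tag{1}$$

so the objective is bounded above.

## 4 The Main Result

Define the *late policy* by $e^*_n=1$ if $t(n)>T-h$ and $e^*_n=0$ otherwise. It exercises $\min\{h,T+1\}$ times on every path.

**Proposition 1** (Giandomenico and Pınar [5]). *Consider a call or put with $h$ exercise rights in the arbitrage-free, zero-interest market of Sect. 2.*

1. *Delaying exercise until the last $h$ periods is optimal: AP1 has an optimal solution with $e=e^*$.*
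2. *This solution is also optimal for AP2. In particular, AP2 has an optimal solution whose exercise variables are all binary.*

*Proof.* Let $(V,\theta,e)$ be optimal for AP2. Since AP2 relaxes AP1, both parts follow once we find $\theta^*$ such that $(V,\theta^*,e^*)$ is feasible. Put

$$x_n=\sum_{m\in\mathcal A(n):\,F_m>0}e_m,\qquad x^*_n=\sum_{m\in\mathcal A(n)}e^*_m,\qquad y_n=\min\{x_n,x^*_n\}.$$

Both $x$ and $x^*$ have increments in $[0,1]$, hence so does their minimum $y$. Also $y_n=0$ wherever $e^*_n=0$. Thus $0\le\Delta y_n\le e^*_n$, and so

$$s_n:=F_ne^*_n-(S_n\cdot a)\,\Delta y_n\ \ge\ 0 .$$

Define

$$\theta^*_n=\theta_n+(y_n-x_n)\,a+\Big(\sum_{m\in\mathcal A(n)}s_m,\ 0\Big). \tag{2}$$

The definition of $x$ gives $(S_n\cdot a)\Delta x_n=F_ne_n$, so the balance equations hold:

$$S_n\cdot\Delta\theta^*_n+V\,\mathbf 1_{\{n=0\}}=F_ne_n+(S_n\cdot a)(\Delta y_n-\Delta x_n)+s_n=F_ne^*_n .$$

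At a leaf we have $x_n\le\min\{h,T+1\}=x^*_n$. Hence $y_n=x_n$ there, and (2) gives $S_n\cdot\theta^*_n\ge S_n\cdot\theta_n\ge0$. □

In words, $x_n-y_n$ is the amount of exercise that has been postponed and not yet made up. The buyer is short that many units of $a$, clears this position by maturity, and banks the surplus $s_n$. Exercises with zero payoff can of course be dropped from $e^*$ without changing any cash flow.

### 4.1 Non-zero Interest Rates

Now let $S^0_n=R^{t(n)}$ with $R>1$. The payoffs remain $\max\{S^1_n-K,0\}$ and $\max\{K-S^1_n,0\}$. The martingale condition and the bound (1) apply to prices and payoffs divided by $R^{t(n)}$, so AP2 again has an optimal solution. The same truncation gives Corollary 1 of [5].

**Corollary 1.** *Proposition 1 holds for a call in an arbitrage-free tree with $S^0_n=R^{t(n)}$, $R>1$.*

*Proof.* Replace $a$ by $a_n=(-KR^{-t(n)},1)$, so that $F_n=\max\{S_n\cdot a_n,0\}$. Then

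$$S_n\cdot\Delta\big((y-x)a\big)_n=(S_n\cdot a_n)(\Delta y_n-\Delta x_n)-K(R-1)\,(x_{\pi(n)}-y_{\pi(n)}).$$

Add the non-negative amount $K(R-1)(x_{\pi(n)}-y_{\pi(n)})$ to $s_n$, and replace $s_m$ by $s_mR^{-t(m)}$ in (2). The balance equations and terminal inequalities then follow as before. □

For a put the interest term has the opposite sign, and late exercise need not be optimal. Conjecture 1 of [5] asserts that AP1 and AP2 nevertheless have the same value. Pınar and Camcı [7] observed that fractional exercise can help under transaction costs. The following example shows that with two rights it can help without them, so the conjecture is false.

*Example (A Put with an Inexact Relaxation).* Take $T=2$, $h=2$, $R=3/2$ and $K=36$. The discounted strikes in periods $0,1,2$ are $36,24,16$. Table 1 describes the tree. All amounts are discounted, so the riskless asset has price $1$.

**Table 1** Discounted prices and payoffs, and two martingale measures

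| Node $n$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| Parent | – | 0 | 0 | 0 | 1 | 2 | 2 | 3 |
| Stock price | 35 | 44 | 35 | 8 | 44 | 64 | 6 | 8 |
| Put payoff | 1 | 0 | 0 | 16 | 0 | 0 | 10 | 8 |
| $q'_n$ | 1 | 0 | 1 | 0 | 0 | 1/2 | 1/2 | 0 |
| $q''_n$ | 1 | 3/4 | 0 | 1/4 | 3/4 | 0 | 0 | 1/4 |

The average of $q'$ and $q''$ is positive at every node, so the market is free of arbitrage. Applying (1) to each measure, and using $e_0+e_3+e_7\le2$ and $e_3,e_6\le1$, we get

$$V\le e_0+5e_6\le5+e_0,\qquad V\le e_0+4e_3+2e_7\le6-e_0 .$$

Hence $V\le5$ in AP1, where $e_0\in\{0,1\}$. In AP2 the value $V=11/2$ is attained by

$$e_0=e_7=\tfrac12,\quad e_3=e_6=1,\qquad \theta_0=\tfrac59(-44,1),\quad\theta_2=\tfrac5{29}(-64,1),\quad\theta_3=(-4,0),$$

with all other variables zero. Indeed, $\theta_0$ is worth $-5=\tfrac12-\tfrac{11}2$ at the root and $0,-5,-20$ at nodes $1,2,3$. After exercise these three values become $0,-5,-4$, which are the values of $\theta_1,\theta_2,\theta_3$. The portfolios carried into the leaves $4,5,6,7$ are worth $0,0,-10,-4$, and exercise there pays $0,0,10,4$.

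## 5 Conclusions

For calls and puts at zero interest, and for calls at positive interest, truncating cumulative exercise turns a hedge for any fractional policy into a hedge for the late policy at the same price. This one step proves both the optimality of late exercise and the exactness of the relaxation. The comparison with fractional policies is a necessary part of the argument: for a put at positive interest, such a policy can be strictly better than every binary one.
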